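# The Price of Isotropy in Variational Inference with Uniform Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of $N$ Gaussians with uniform weights are a convenient family for variational inference, and they are especially cheap when the components are isotropic. We ask whether isotropy costs anything when the target is itself a finite mixture of isotropic Gaussians on $\mathbb R^d$, so that only its weights are misspecified. We show that it does. For generic weights, the smallest reverse Kullback–Leibler divergence is $\exp(-\widetilde\Theta(N^{1/d}))$ with isotropic components and $\exp(-\widetilde\Theta(N))$ with diagonal ones, and full covariances do not improve this exponent. We also determine the exponent of each family for every other finite Gaussian mixture with at least two modes. The upper bounds rest on a mean value formula for the heat equation on ellipsoids. The lower bounds rest on a solution of the heat equation that detects a single component.

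## 1 Introduction

Variational inference (VI) replaces a target distribution $\pi$ on $\mathbb R^d$ by a member of a tractable family $\mathcal C$, usually chosen to minimize the reverse Kullback–Leibler (KL) divergence. Whatever the algorithm, its accuracy is limited by the approximation error
$$\inf_{\mu\in\mathcal C}\mathrm{KL}(\mu|\pi).$$

Petit-Talamon, Lambert and Korba [2025] take for $\mathcal C$ the mixtures of $N$ isotropic Gaussians with weights $1/N$, each component having its own mean and variance. Extending Huix et al. [2024], they bound the approximation error by $O(\log N/N)$. They also study numerically the bias that uniform weights cause on a target with two unbalanced modes. They leave the comparison between isotropic and full covariances for future work.

Isotropy and uniform weights look like unrelated restrictions: one concerns the shape of the modes, the other their mass. Suppose, then, that every mode of the target is already an isotropic Gaussian. *Is anything lost by requiring the components to be isotropic too?* With free weights nothing is lost. With uniform weights, a mode of mass $w$ calls for $Nw$ components, which is rarely an integer, and the missing fraction must be imitated by moving means and covariances.

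We find that the cost of this imitation depends strongly on the covariance model. The table gives the order of $\log(1/\text{error})$ for a finite Gaussian mixture with at least two modes and generic weights.

| Components | All modes isotropic | All diagonal, not all isotropic | Not all diagonal |
|---|---|---|---|
| isotropic, shared variance | $(\log N)^{\Theta(1)}$ | $\Theta(\log N)$ | $\Theta(\log N)$ |
| isotropic | $\widetilde\Theta(N^{1/d})$ | $\Theta(\log N)$ | $\Theta(\log N)$ |
| diagonal | $\widetilde\Theta(N)$ | $\widetilde\Theta(N)$ | $\Theta(\log N)$ |
| full | $\widetilde\Theta(N)$ | $\widetilde\Theta(N)$ | $\widetilde\Theta(N)$ |

Our main contribution is the pair of sharp exponents $1/d$ and $1$. The isotropic family suffers a curse of dimensionality on isotropic targets, and the diagonal family removes it with less than twice the memory per component.

Section 2 collects the tools we borrow, and Section 3 states the results. Sections 4 and 5 present the upper and lower bounds. Section 6 discusses earlier work. The remaining proofs are in the Appendix.

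**Notation.** We identify $\mathcal N(m,\Sigma)$ with its density and write $k_t$ for the density of $\mathcal N(0,tI)$. We set $\mathrm{TV}(\mu,\pi)=\sup_B|\mu(B)-\pi(B)|$, so that $\mathrm{KL}\ge 2\,\mathrm{TV}^2$. The symbol $\widetilde\Theta$ hides powers of $\log N$. The dimension and the target are fixed. Constants $c,C>0$ may depend on them and may change from line to line.

## 2 Preliminaries (heat equation and cubature)

### 2.1 Gaussian components and the heat equation

Let $f$ be a polynomial of degree at most $n$. Then $u(m,\epsilon)=\int f\,d\mathcal N(m,\epsilon I)$ is a polynomial satisfying $\partial_\epsilon u=\frac12\Delta_m u$. We call solutions of this equation *caloric*. Every caloric polynomial arises in this way, with $f=u(\cdot,0)$.

Similarly, let $R$ be a $d\times r$ matrix with $\Sigma-RR^\top\succ0$. For $y\in\mathbb R^r$ and $t\in[0,1]$, put
$$\gamma_{y,t}=\mathcal N(a+Ry,\ \Sigma-tRR^\top).\tag{1}$$
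Then $u(y,t)=\int f\,d\gamma_{y,t}$ is a polynomial of degree at most $n$, and
$$\partial_tu+\tfrac12\Delta_yu=0.\tag{2}$$

### 2.2 Polynomials on the sphere

Let $\sigma$ be the uniform probability on $\mathbb S^r\subset\mathbb R^{r+1}$ and let $\|\cdot\|_1$ be the norm of $L^1(\sigma)$. We use three classical facts about a polynomial $P$ of degree at most $n$.

- Along a great circle, its $j$-th derivative is at most $n^j\sup_{\mathbb S^r}|P|$ in absolute value (Bernstein's inequality).
- On the unit ball, $\sup|\nabla P|\le n^2\sup|P|$ [Kellogg, 1928].
- If the points $x_i\in\mathbb S^r$ are $1/n$-separated, then
$$\sum_i\ \sup_{B(x_i,1/n)}|P|\le Cn^r\|P\|_1,\qquad\text{and in particular}\quad\sup_{\mathbb S^r}|P|\le Cn^r\|P\|_1 .\tag{3}$$

Here $B(x,\rho)$ is a spherical cap. Inequality (3) follows by reproducing $P$ with a kernel bounded by $Cn^r(1+n\,\mathrm{dist}(x,y))^{-r-1}$ [Dai and Xu, 2013, Section 2.6]. On the circle, the de la Vallée Poussin kernel will do.

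We also use the following special case of Dai and Feng [2019, Theorem 1.1] and, for $r=1$, of Gilboa and Peled [2017, Theorem 1.2].

**Theorem 2.1.** *For each $r\ge1$ there is a constant $C_r$ with the following property. Let $w$ be a probability density with respect to $\sigma$, with $1/3\le w\le3$, and let $J\ge C_rn^r$ be an integer. Then there are $x_1,\dots,x_J\in\mathbb S^r$ such that $\int Pw\,d\sigma=\frac1J\sum_jP(x_j)$ for all $P$ of degree at most $n$.*

## 3 Approximation error of uniform mixtures

Throughout, the target is
$$\pi=\sum_{k=1}^Kw_k\,\mathcal N(a_k,\Sigma_k),$$
with $w_k>0$, $\Sigma_k\succ0$ and distinct pairs $(a_k,\Sigma_k)$. We call these $K$ Gaussians the *modes*. Define
$$D_N^\bullet=\inf\ \mathrm{KL}\Big(\frac1N\sum_{j=1}^N\mathcal N(m^j,S^j)\,\Big|\,\pi\Big),\qquad \bullet\in\{\mathrm{sh},\mathrm{iso},\mathrm{diag},\mathrm{full}\}.$$
The means are free. The covariances $S^j\succ0$ are, respectively, equal to a common $\epsilon I$ with $\epsilon$ optimized, of the form $\epsilon^jI$, diagonal, or arbitrary.

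The mismatch between the weights and $N$ is measured by
$$\eta_N=\max_k\ \mathrm{dist}(Nw_k,\mathbb Z).$$

**Theorem 3.1.** *Let $\bullet\in\{\mathrm{iso},\mathrm{diag},\mathrm{full}\}$, and suppose that every $\Sigma_k$ has the form allowed by $\bullet$. Put $r=d$ if $\bullet=\mathrm{iso}$, and $r=1$ otherwise.*

*(a) For all large $N$,*
$$D_N^\bullet\le\exp\big(-N^{1/r}/\log^{11d}N\big).$$

*(b) Fix $\alpha>0$. For all large $N$ such that $\eta_N\ge N^{-\alpha}$,*
$$D_N^\bullet\ge\exp\big(-N^{1/r}\log^{26}N\big).$$

Some condition is needed in (b), because $\eta_N=0$ implies $D_N^\bullet=0$. Ours is mild when $K\ge2$. By the Borel–Cantelli lemma, for almost every weight vector it holds with $\alpha=2$ for all large $N$. For rational weights it holds for all large $N$ with $\eta_N\ne0$. Finally, $\eta_N+\eta_{N+1}\ge\mathrm{dist}(w_1,\mathbb Z)>0$, so for $K\ge2$ and *any* weights,
$$\liminf_{N\to\infty}\frac{\log\log(1/D_N^\bullet)}{\log N}=\frac1r .$$

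For example, take two isotropic modes in the plane with weights $0.1$ and $0.9$, the weights in the experiment of Petit-Talamon et al. [2025]. Let $N$ not be a multiple of $10$. Rounding the weights gives an error of order $N^{-2}$. The best isotropic mixture has error $\exp(-\widetilde\Theta(\sqrt N))$, and the best diagonal one has error $\exp(-\widetilde\Theta(N))$.

The next proposition, proved in Appendix C, fills in the rest of the table. Part (i) is standard and is included for completeness.

**Proposition 3.2.** *Fix $\alpha>0$. For all large $N$:*

*(i) $D_N^{\rm full}\le D_N^{\rm diag}\le D_N^{\rm iso}\le D_N^{\rm sh}\le C/N$.*

*(ii) If $\bullet\in\{\mathrm{iso},\mathrm{diag}\}$ and some $\Sigma_k$ does not have the form allowed by $\bullet$, then $D_N^\bullet\ge N^{-C}$.*

*(iii) If $\eta_N\ge N^{-\alpha}$, then $D_N^{\rm sh}\ge\exp(-\log^{22}N)$.*

## 4 Upper bound: moving fractions of a component

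We rescale so that each component has mass one and mode $k$ has mass $Nw_k$. Each mode will hand a small mass, including its fractional part, to one common Gaussian. There the fractions add up to an integer. What remains of the mode will be replaced by unit masses with the same moments up to degree $n$.

### 4.1 A mean value formula on ellipsoids

We place the unit masses on the boundary of
$$E=\{(y,t)\in\mathbb R^r\times[0,1]:\ |y|^2\le b\,t(1-t)\}.$$
The affine map $(y,t)\mapsto(2y/\sqrt b,\,1-2t)$ identifies $E$ with the unit ball and $\partial E$ with $\mathbb S^r$. We use it to transport $\sigma$ and $\|\cdot\|_1$ to $\partial E$. Write $E_s$ for the slice of $E$ at $t=s$.

**Lemma 4.1.** *Fix $(y_*,t_*)\in\mathbb R^r\times(0,1)$. For all large $b$ there is $\lambda\in(0,Ce^{-b/4}]$ such that, with*
$$W(t)=t^{-r/2-\lambda}(1-t)^{\lambda}e^{bt/2},$$
*every polynomial solution $u$ of (2) has the following properties.*

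*(i) For each $s\in(0,1)$, the ratio $\int_{t>s}uW\,d\sigma\big/\int_{t>s}W\,d\sigma$ is a weighted average of the values of $u$ on $E_s$.*

*(ii) $|u(y_*,t_*)|\le Ce^{b/2}\|u\|_1$.*

*The constant $C$ depends only on $r$, $y_*$ and $t_*$.*

For small $s$, part (i) represents the Gaussian $\gamma_{0,0}$ approximately as a mixture over a sphere. For a wide ellipsoid $\lambda$ is small, and we can then bound the mixing density from below outside two tiny caps. This gives access to Theorem 2.1.

### 4.2 The transfer step

**Proposition 4.2.** *Let $\gamma=\mathcal N(a,\Sigma)$ and $\gamma'=\mathcal N(a',\Sigma')$ with $\Sigma\succeq\Sigma'\succ0$. Suppose that $\Sigma-\Sigma'$ has rank $r\ge1$ and that $a'-a$ lies in its range. Fix $T>1$ with $\Sigma-T(\Sigma-\Sigma')\succ0$. There are $C$ and $n_0$ such that the following holds for all $n\ge n_0$.*

*Let $M,M'$ be real numbers with*
$$M\ge n^r\log^{r+6}n,\qquad0\le M'\le M/\log^{10}n,\qquad M-M'\in\mathbb N.$$
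*Then there are $M-M'$ Gaussians $\gamma_j=\mathcal N(m_j,\Sigma-t_j(\Sigma-\Sigma'))$, with $t_j\in[0,T]$ and $|m_j|^2\le C\log\log n$, such that*
$$M\gamma\qquad\text{and}\qquad M'\gamma'+\sum_j\gamma_j$$
*have the same moments up to degree $n$.*

The cost is governed by the rank of the change of covariance. Between isotropic Gaussians that rank is $d$, and the transfer uses about $n^d$ components. Diagonal Gaussians can make $d$ successive transfers of rank one, which use about $n$ components. Matching $n$ moments gives an error of about $e^{-cn}$, and Theorem 3.1(a) follows. The proofs are in Appendix A.

## 5 Lower bound: accurate mixtures are rigid

Suppose that $\Sigma_k=\tau_kI$ for all $k$, and let $\mu=\frac1N\sum_j\mathcal N(m^j,\epsilon^jI)$. Call a quantity *negligible* if it is $O(N^{-p})$ for every $p$, uniformly in $\mu$. The next two statements hold for large $N$ and are proved in Appendix B.

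**Proposition 5.1.** *If $\mathrm{TV}(\mu,\pi)\le\exp(-2N^{1/d}\log^{25}N)$, then every $\epsilon^j$ is within $\log^{-3}N$ of some $\tau_k$.*

**Proposition 5.2.** *If $\mathrm{TV}(\mu,\pi)\le\exp(-\log^{21}N)$ and every $\epsilon^j$ is within $\log^{-3}N$ of some $\tau_k$, then $\eta_N$ is negligible.*

The exponent $1/d$ comes from Proposition 5.1. If some variance is far from all the $\tau_k$, we slide a parabola between the modes, in the parameter space $(m,\epsilon)$, until it touches a component. We then build a caloric function of frequency about $n$. It is of order one at that component, essentially nonnegative at the others, and at most about $n^{-d}$ at the modes. Since the component weighs $1/N$, this function separates $\mu$ from $\pi$ once $n^d\gg N$.

*Proof of Theorem 3.1(b).* Let $\bullet=\mathrm{iso}$, and let $N$ be large with $\eta_N\ge N^{-\alpha}$. The two propositions give $\mathrm{TV}(\mu,\pi)>\exp(-2N^{1/d}\log^{25}N)$ for every $\mu$. We conclude with $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

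For the other two families, choose a unit vector $e$ for which the pairs $(e\cdot a_k,e^\top\Sigma_ke)$ are distinct. The projection $x\mapsto e\cdot x$ does not increase TV and leaves $\eta_N$ unchanged. It maps $\mu$ to a uniform mixture of $N$ Gaussians on the line, so the case $d=1$ applies. ∎

## 6 Related Work

The bounds of Huix et al. [2024] and Petit-Talamon et al. [2025] adapt the greedy argument of Li and Barron [1999]. Drawing the components independently gives $O(1/N)$ [Goldfeld et al., 2020], which is the argument behind Proposition 3.2(i). These results also cover infinite mixtures, which we do not treat. They are polynomial in $N$ and do not distinguish between covariance models.

Sharp rates are known when the weights are free. Wu and Verdú [2010] and Ma, Wu and Yang [2024] obtain exponential rates for location mixtures on the line by moment matching, and the latter prove matching lower bounds. We follow this line of work in passing from moments to the $\chi^2$ divergence through Hermite expansions. Darrow [2026] finds sharp rates for signed sums of Gaussians with free widths. With free weights, however, our targets are represented exactly.

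Equal-weight quadrature goes back to Chebyshev and to Bernstein [1937]. From Bernstein we take the idea of bounding the weight of an extreme node with a peaked nonnegative test function. Theorem 2.1 builds on Bondarenko, Radchenko and Viazovska [2013] and on Kane [2015]. The closest result for Gaussians is due to Diakonikolas et al. [2025], who show that $N$ equally weighted points can match $\Theta(\log N)$ Gaussian moments and no more. That concerns components with a shared covariance. Proposition 4.2 matches polynomially many moments by letting the covariances differ.

Mean value formulas for the heat equation on heat balls are due to Fulks [1966] and Watson [1973]. We use ellipsoids because polynomials restrict to spherical polynomials there. Lemma 4.1 is an analytic form of the time change between the Brownian bridge and the Ornstein–Uhlenbeck process [Anderson and Darling, 1952]. The series in Lemma B.3 is that of Tychonoff [1935].

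## 7 Conclusion

Uniform weights and isotropy interact. Free variances make up for uniform weights at the rate $\exp(-N^{1/d})$ for isotropic components and $\exp(-N)$ for diagonal or full ones, up to logarithmic factors in the exponent.

Our results are asymptotic in $N$ for a fixed target and dimension, and we have not optimized the logarithms. They concern the global optimum. We do not know whether the Bures or mirror descent schemes of Petit-Talamon et al. [2025] reach these rates.

## A Proof of the upper bound

### A.1 Proof of Lemma 4.1

Let $\lambda>0$ and $\phi$ be the first Dirichlet eigenvalue and eigenfunction of $-\frac12(\Delta-z\cdot\nabla)$ on the ball $\{|z|<\sqrt b\}\subset\mathbb R^r$. The function $\phi$ is radial, positive in the ball and smooth up to the boundary. We normalize it by $\phi(0)=1$.

The Gaussian Rayleigh quotient of $\min(1,\sqrt b-|z|)$ shows that $\lambda\le Ce^{-b/4}$. As a function of the radius $\rho$, the eigenfunction satisfies
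$$-\rho^{r-1}e^{-\rho^2/2}\phi'(\rho)=2\lambda\int_0^\rho\phi(x)\,x^{r-1}e^{-x^2/2}\,dx .\tag{4}$$
Hence $0\le\phi\le1$, and $\phi\to1$ locally uniformly as $b\to\infty$.

For $(y,t)\in E$ with $0<t<1$, define
$$p(y,t)=k_t(y)\Big(\frac{1-t}t\Big)^{\lambda}\phi(z),\qquad z=\frac y{\sqrt{t(1-t)}} .$$
Writing $p=k_tf$, we find
$$(\partial_t-\tfrac12\Delta)p=k_t\Big(\partial_tf+\frac yt\cdot\nabla f-\tfrac12\Delta f\Big)=\frac{k_t}{t(1-t)}\Big(\frac{1-t}t\Big)^\lambda\Big(-\lambda\phi+\tfrac12z\cdot\nabla\phi-\tfrac12\Delta\phi\Big)=0 .$$

Since $p$ vanishes on $\partial E_t$, Green's formula gives, for every smooth $v$,
$$\frac d{dt}\int_{E_t}pv\,dy=\int_{E_t}p\,(\partial_tv+\tfrac12\Delta v)\,dy-\frac12\int_{\partial E_t}v\,|\nabla_yp|\,dS .$$
The sphere $\partial E_t$ has radius $\sqrt{bt(1-t)}$, and on it
$$|\nabla_yp|=(2\pi t)^{-r/2}e^{-b(1-t)/2}\Big(\frac{1-t}t\Big)^\lambda\frac{|\phi'(\sqrt b)|}{\sqrt{t(1-t)}} .$$
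Under $\sigma$, the variable $t$ has density proportional to $(t(1-t))^{r/2-1}$, and the direction of $y$ is uniform. Therefore $\frac12|\nabla_yp|\,dS\,dt=c_bW\,d\sigma$, where $c_b$ is a constant depending on $r$ times $b^{(r-1)/2}e^{-b/2}|\phi'(\sqrt b)|$. By (4), $0<c_b\le C$.

Integrating from $s$ to $1$ gives
$$\int_{E_s}pv\,dy+\int_s^1\!\!\int_{E_t}p\,(\partial_tv+\tfrac12\Delta v)\,dy\,dt=c_b\int_{t>s}vW\,d\sigma .\tag{5}$$
Taking $v=u$ and $v=1$ proves (i).

For (ii), take $v=\sqrt{u^2+\delta}$, which satisfies $\partial_tv+\frac12\Delta v\ge0$, and let $\delta\to0$. For $s\ge t_*$, equation (5) gives
$$\int_{E_s}p|u|\,dy\le Ce^{b/2}\|u\|_1 .$$
For large $b$, the cylinder $Q=\{|y-y_*|\le1,\ t_*\le t\le(1+t_*)/2\}$ lies in $E$, and $p\ge c$ on $Q$. Finally, $|u(y_*,t_*)|\le C\int_Q|u|$ by the interior estimate for the heat equation [Evans, 2010, §2.3.3, Theorem 9]. ∎

### A.2 Rounding a measure on the sphere

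**Lemma A.1.** *Let $M\ge3$ and $n\ge1$, and let $\nu$ be a positive measure on $\mathbb S^r$ of mass at most $M$. There is a finite list of points $x_j\in\mathbb S^r$, with repetitions allowed, such that for all $P$ of degree at most $n$,*
$$\Big|\int P\,d\nu-\sum_jP(x_j)\Big|\le Cn^r(\log M)^r\|P\|_1 .$$

*Proof.* Take a maximal $1/n$-separated set. Partition the sphere into one cell for each of its points, contained in the cap of radius $1/n$ around that point.

Let $p=\lceil\log M\rceil$, and use normal coordinates at the center of each cap. By Carathéodory's theorem, the restriction of $\nu$ to a cell can be replaced by a positive measure with at most $\binom{p+r}r$ atoms in the closed cap and the same moments up to degree $p$ in these coordinates.

By Bernstein's inequality, $P$ differs on the cap from its Taylor polynomial of degree $p$ by at most $\sup|P|/(p+1)!$. The replacements therefore change $\int P\,d\nu$ by at most $2M\sup|P|/(p+1)!\le C\sup|P|$.

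Now round the mass of every atom down to an integer. This costs at most $\binom{p+r}r\sum_{\text{caps}}\sup_{\text{cap}}|P|$. Both errors are controlled by (3). ∎

### A.3 Proof of Proposition 4.2

Choose a $d\times r$ matrix $R$ with $RR^\top=T(\Sigma-\Sigma')$. In the notation (1), $\gamma=\gamma_{0,0}$ and $\gamma'=\gamma_{y_*,t_*}$, where $Ry_*=a'-a$ and $t_*=1/T$. Set
$$b=8\log\log n,\qquad s=n^{-2r-6}.$$
Let $\mathcal H$ be the space of polynomial solutions of (2) of degree at most $n$. It suffices to find $M-M'$ points $x_j\in\partial E$ such that
$$Mu(0,0)-M'u(y_*,t_*)=\sum_ju(x_j)\qquad\text{for all }u\in\mathcal H.\tag{6}$$
By the maximum principle, $\sup_E|u|=\sup_{\partial E}|u|$. In particular, $\mathcal H$ embeds in $L^1(\sigma)$.

For large $n$ we have $\lambda\le1/\log n$, so that $s^\lambda\ge c$. Also $e^{b/2}=\log^4n$. It follows that $W\ge c$ on $\{s<t<1-s\}$, and that
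$$Z:=\int_{t>s}W\,d\sigma\le Ce^{b/2}\int_s^1t^{-1}(1-t)^{r/2-1}dt\le C\log^5n .$$
Put $\kappa=c_0M/\log^5n$ with $c_0>0$ a small constant. Then
$$\nu=\frac MZ\,W\,\mathbf 1_{t>s}\,\sigma-\kappa\,\mathbf 1_{s<t<1-s}\,\sigma$$
is a positive measure of mass at most $M$. Let $x_1,\dots,x_{J_1}$ be the points that Lemma A.1 provides for $\nu$. Define a linear functional $\mathcal E$ on $\mathcal H$ by
$$Mu(0,0)-M'u(y_*,t_*)=\sum_{j\le J_1}u(x_j)+\kappa\int u\,d\sigma+\mathcal E(u).$$

The functional $\mathcal E$ is a sum of four errors.

1. *Replacing $Mu(0,0)$ by $\frac MZ\int_{t>s}uW\,d\sigma$.* In the coordinates of the unit ball, $E_s$ is within $2\sqrt s$ of the pole $t=0$. By Lemma 4.1(i), Kellogg's inequality and (3), the error is at most $CM\sqrt s\,n^{r+2}\|u\|_1=CMn^{-1}\|u\|_1$.
2. *Adding the caps $\{t\le s\}$ and $\{t\ge1-s\}$ to the uniform part.* They have measure at most $C\sqrt s$, so the error is at most $C\kappa\sqrt s\,n^r\|u\|_1$.
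3. *Dropping $M'u(y_*,t_*)$.* By Lemma 4.1(ii), the error is at most $CM(\log n)^{-6}\|u\|_1$.
4. *Rounding $\nu$.* The error is at most $Cn^r(\log M)^r\|u\|_1$. This is at most $CM(\log n)^{-6}\|u\|_1$, because $M\ge n^r\log^{r+6}n$ and $(\log M)^r/M$ is decreasing for large $M$.

Thus $|\mathcal E(u)|\le\frac\kappa2\|u\|_1$ for large $n$. By the Hahn–Banach theorem, $\mathcal E(u)=\kappa\int uf\,d\sigma$ for some function $f$ with $|f|\le1/2$.

Taking $u=1$ shows that the measure $\kappa(1+f)\sigma$ has mass $J_2=M-M'-J_1$. This is an integer, and $J_2\ge\kappa/2\ge C_rn^r$ for large $n$. After normalization, the density of this measure lies in $[1/3,3]$. Theorem 2.1 replaces it by $J_2$ unit masses, which proves (6). ∎

### A.4 Proof of Theorem 3.1(a)

**Construction.** Let $n=\lfloor N^{1/r}/\log^{10d}N\rfloor$ and $\pi_k=\mathcal N(a_k,\Sigma_k)$. Fix $\epsilon_*>0$ smaller than all eigenvalues of all the $\Sigma_k$, and let $\gamma_*=\mathcal N(0,\epsilon_*I)$.

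We join each $\pi_k$ to $\gamma_*$ by a chain. In the isotropic family, the chain is one step of rank $d$. In the other two families, write $\Sigma_k-\epsilon_*I=\sum_lc_le_le_l^\top$ in an orthonormal basis, taken to be the canonical one if $\Sigma_k$ is diagonal. The chain then consists of the $d$ rank-one steps between the Gaussians
$$\mathcal N\Big(\sum_{l>i}(a_k\cdot e_l)e_l,\ \ \epsilon_*I+\sum_{l>i}c_le_le_l^\top\Big),\qquad i=0,\dots,d.$$

Start with $M_0=Nw_k$. Let $M_i$ be the largest number not exceeding $M_{i-1}/\log^{10}n$ that is congruent to $M_{i-1}$ modulo one. Then $M_i\ge cN/\log^{10i}N$. By the choice of $n$, Proposition 4.2 applies at step $i$ with $(M,M')=(M_{i-1},M_i)$. The Gaussians it produces belong to the required family.

We obtain a measure $\mu_k$, made of unit-mass Gaussians and a nonnegative multiple of $\gamma_*$, with the same moments as $Nw_k\pi_k$ up to degree $n$. The measure $\sum_k\mu_k$ has mass $N$, so the multiples of $\gamma_*$ add up to an integer. Hence $\mu=\frac1N\sum_k\mu_k$ is a uniform mixture of $N$ Gaussians of the required form.

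**From moments to KL.** Fix $k$ and change coordinates affinely so that $\pi_k=\mathcal N(0,I)$. Every Gaussian $\gamma=\mathcal N(m,S)$ in $\mu_k$ has $cI\preceq S\preceq I$ and $|m|^2\le C\log\log n$.

Fix $\rho\in(\sqrt{1-c},1)$. Then $\gamma$ is the law of $\rho X+\sqrt{1-\rho^2}\,Y$, where $X$ and $Y$ are independent, $Y\sim\pi_k$, and
$$X\sim\tilde\gamma=\mathcal N\big(m/\rho,\ I-(I-S)/\rho^2\big).$$
Consequently, the degree-$i$ part of the Hermite expansion of $\gamma/\pi_k$ is $\rho^i$ times that of $\tilde\gamma/\pi_k$. The covariance of $\tilde\gamma$ lies between $c'I$ and $I$, so a Gaussian integral gives
$$\|\tilde\gamma/\pi_k\|_{L^2(\pi_k)}\le Ce^{C|m|^2}\le\log^Cn.$$

The parts of degree at most $n$ cancel in $\mu_k-Nw_k\pi_k$. Using $\pi\ge w_k\pi_k$, we get
$$\mathrm{KL}(\mu|\pi)^{1/2}\le\Big(\int\frac{(\mu-\pi)^2}\pi\Big)^{1/2}\le\sum_k\frac1{N\sqrt{w_k}}\Big\|\frac{\mu_k-Nw_k\pi_k}{\pi_k}\Big\|_{L^2(\pi_k)}\le Ce^{-cn}\log^Cn .$$
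This implies the claim for large $N$. ∎

## B Proof of the lower bound

From now on $N$ is large, $\ell=\log N$, $g=\ell^{-3}$ and $\mathrm{TV}=\mathrm{TV}(\mu,\pi)$.

### B.1 Admissible test functions

**Lemma B.1.** *Let $\pi$ be any finite Gaussian mixture, and let $\mu=\frac1N\sum_j\mathcal N(m^j,S^j)$ satisfy $\mathrm{TV}\le N^{-2}$. Then $|m^j|\le C\sqrt\ell$ and $\|S^j\|\le C$ for all $j$.*

*Proof.* Choose $C$ with $\pi(|x|>C\sqrt\ell)\le N^{-2}$. Each component then gives this set probability at most $2/N$. Since it gives $\{|x|\ge|m^j|\}$ probability at least $1/2$, we have $|m^j|\le C\sqrt\ell$.

Projecting on a top eigenvector of $S^j$ gives $\mathbb P(\|S^j\|^{1/2}Y>C\sqrt\ell)\le2/N$ for a standard normal $Y$. As $\mathbb P(Y>\sqrt\ell)>2/N$, we get $\|S^j\|\le C^2$. ∎

Under the assumption of the lemma, for $z\ge0$ and any function $f$,
$$\int e^{z|x|}d(\mu+\pi)\le Ce^{C(z\sqrt\ell+z^2)},\qquad\Big|\int f\,d(\mu-\pi)\Big|^2\le2\,\mathrm{TV}\int|f|^2d(\mu+\pi).\tag{7}$$
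The second bound is the Cauchy–Schwarz inequality.

In the rest of Appendix B, both $\pi$ and $\mu$ are isotropic mixtures. By *points* we mean the parameters $(m^j,\epsilon^j)$ of the components and $(a_k,\tau_k)$ of the modes. Set
$$\nu=\frac1N\sum_j\delta_{(m^j,\epsilon^j)}-\sum_kw_k\delta_{(a_k,\tau_k)},\qquad\mathcal D=\{(m,\epsilon)\in\mathbb C^{d}\times\mathbb C:\ |m|\le\ell,\ |\epsilon|\le\ell\}.$$

**Lemma B.2.** *Let $\ell\le H\le N^2$ and $\mathrm{TV}\le e^{-H\ell^2}$. If $u$ is entire and caloric, with $|u|\le e^H$ on $\mathcal D$, then $|\int u\,d\nu|\le e^{-H}$.*

*Proof.* Expand $u(zm,z^2\epsilon)=\sum_iz^iu_i(m,\epsilon)$. Each $u_i$ is a caloric polynomial, so $\int u_i\,d\nu=\int u_i(x,0)\,d(\mu-\pi)(x)$.

Cauchy's estimate on $|z|=1$ and homogeneity give $|u_i(x,0)|\le e^H|x|^i$. Using $|x|^{2i}\le(2i)!\,e^{|x|}$ and (7), we obtain
$$\sum_{i\le3H}\Big|\int u_i\,d\nu\Big|\le\exp(CH\ell-H\ell^2/2).$$
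Cauchy's estimate on $|z|=e$ and Lemma B.1 give $|u_i|\le e^{H-i}$ at all points. Hence the terms $i>3H$ contribute at most $4e^{-2H}$. ∎

### B.2 Proof of Proposition 5.1

Suppose that some $\epsilon^j$ is at distance more than $g$ from all the $\tau_k$. Put
$$v=\ell^7,\qquad A=\ell^8,\qquad B=\ell^9 .$$
Write $m=(m_1,m')\in\mathbb R\times\mathbb R^{d-1}$. When $d=1$, the variables in $\mathbb R^{d-1}$ are absent.

**Step 1: a touching parabola.** Choose $\epsilon_*$ within $1/v$ of this $\epsilon^j$, at distance more than $g$ from all the $\tau_k$, and different from all the component variances. Let $(m^0,\epsilon^0)$ maximize $m_1-v(\epsilon-\epsilon_*)^2$ over all points.

Comparing with $(m^j,\epsilon^j)$ gives $v(\epsilon^0-\epsilon_*)^2\le C\sqrt\ell$, so $|\epsilon^0-\epsilon_*|\le g/2$. Thus $(m^0,\epsilon^0)$ is a component, and $|\epsilon^0-\tau_k|\ge g/2$ for all $k$.

Put $\beta=2v(\epsilon^0-\epsilon_*)$, so that $0<|\beta|\le\ell^4$. Translate the coordinates so that $(m^0,\epsilon^0)$ is the origin. This preserves the heat equation. All points now satisfy $|\epsilon|\le C$ and $m_1\le\beta\epsilon+v\epsilon^2$, and the modes satisfy $|\epsilon|\ge g/2$.

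Choose a real number $n\in[N^{1/d}\ell^{11},2N^{1/d}\ell^{11}]$ such that
$$h=\frac1n+\beta\epsilon-m_1$$
does not vanish at any point. At all points,
$$h\ge\frac1n-v\epsilon^2,\qquad|h|\le C\ell^4 .\tag{8}$$

**Step 2: the test function.** Let $\varphi(x)=\prod_{i=1}^d\big(\sin(c_dx_i)/(c_dx_i)\big)^2$ with $c_d=1/(2\sqrt d)$. This function is nonnegative and integrable, and it is the characteristic function of a random vector in the unit ball. For $(y,s)\in\mathbb R^{d-1}\times\mathbb R$, set
$$\psi(y,s)=\varphi(ny,ns)\,e^{-Bns^2}=\mathbb E\big[e^{i\xi\cdot y+i\omega s}\big],\qquad\omega=\omega_0+G .$$
Here $|(\xi,\omega_0)|\le n$, and $G\sim\mathcal N(0,2Bn)$ is independent of $(\xi,\omega_0)$. Note that $\int\psi\le Cn^{-d}$. Define
$$\Gamma(h,y,t)=(2\pi t)^{-d/2}\exp\Big(-\frac{(h-\beta t)^2+|y|^2}{2t}\Big),$$
$$u(m,\epsilon)=\int_0^\infty\!\!\int_{\mathbb R^{d-1}}\Big(A+\frac ht\Big)\,\Gamma(h,y,t)\,\psi(m'-y,\epsilon-t)\,dy\,dt .$$

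Let $q$ be the square root of $\beta^2+|\xi|^2+2i\omega$ with positive real part. The identity
$$\int_0^\infty(2\pi t)^{-1/2}e^{-h^2/(2t)-q^2t/2}\,dt=\frac{e^{-q|h|}}q$$
and its derivative in $h$ give, for $h\neq0$,
$$u=\mathbb E\Big[\Big(\operatorname{sgn}h+\frac Aq\Big)e^{i\xi\cdot m'+i\omega\epsilon+\beta h-q|h|}\Big],\qquad\iint\frac{|h|}t\,\Gamma\,dy\,dt=e^{\beta h-|\beta h|}\le1.\tag{9}$$
We have $\operatorname{Re}q\ge|\beta|$ and $|q|^2\le\beta^2+n^2+2n+2|G|$. Hence
$$|q|\le1.05\,n+|G|/n .\tag{10}$$
The bound (10) remains true if $G$ is replaced by $G+2iBn\epsilon$ in the definition of $q^2$, for real $|\epsilon|\le C$.

**Step 3: $\int u\,d\nu\ge1/(20N)$.** Write $s=\epsilon-t$.

*At every point.* If $s^2\le1/(2nv)$, then $t\le C$, and (8) gives $h\ge1/n-2vs^2-2vt^2\ge-2vt^2$. Thus $A+h/t\ge0$. If $s^2>1/(2nv)$, then $\psi\le e^{-\ell^2/2}$. By the second part of (9), $u\ge-e^{-\ell^2/2}$.

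*At the origin.* Here $h=1/n$. Dropping the nonnegative term in $A$ gives $u\ge\mathbb E[\operatorname{Re}e^{(\beta-q)/n}]$. If $|G|\le n$, then $|\beta-q|/n\le1.1$, and the real part is at least $e^{-1.1}\cos(1.1)>0.15$. The event $|G|>n$ has negligible probability, and $|e^{(\beta-q)/n}|\le1$ always. Hence $u\ge1/10$.

*At a mode.* Here $|\epsilon|\ge g/2$. If $|s|\le g/4$, then $t\ge g/4$, so $(A+|h|/t)\Gamma\le C\ell^{8+3d/2}$. This region contributes at most $C\ell^{8+3d/2}n^{-d}=o(1/N)$. The region $|s|>g/4$ contributes at most
$$e^{-Bng^2/16}+A\int_0^\infty t^{-1/2}e^{-Bn(\epsilon-t)^2}\mathbf 1_{|\epsilon-t|>g/4}\,dt,$$
which is negligible.

The component at the origin has weight $1/N$, so these three bounds prove the claim.

**Step 4: $u$ is close to an entire caloric function.** Define
$$\tilde u=\mathbb E\Big[\Big(1+\frac Aq\Big)e^{i\xi\cdot m'+i\omega\epsilon+(\beta-q)h}\Big].$$
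Each exponential is caloric, because $i\omega+\beta(\beta-q)=\frac12\big((q-\beta)^2-|\xi|^2\big)$. The expectation converges locally uniformly on $\mathbb C^{d+1}$, so $\tilde u$ is entire and caloric.

On the translate of $\mathcal D$ we have $|m|,|\epsilon|\le2\ell$ and $|h|\le3\ell^5$. Moreover $|q|\ge|\omega|^{1/2}$ and $\mathbb E|\omega|^{-3/4}\le C$. By (10) and Hölder's inequality,
$$|\tilde u|\le e^{Cn\ell^5}\,\mathbb E\big[(1+A|\omega|^{-1/2})e^{3\ell|G|}\big]\le e^{Cn\ell^{11}}\le e^{n\ell^{12}} .$$
Lemma B.2 applies with $H=n\ell^{12}$, since $H\ell^2\le2N^{1/d}\ell^{25}$. Therefore $\int\tilde u\,d\nu$ is negligible.

At points with $h>0$ we have $u=\tilde u$ by (9). At points with $h<0$,
$$u-\tilde u=e^{\beta h}\,\mathbb E\big[e^{i\xi\cdot m'+i\omega_0\epsilon}\,e^{iG\epsilon}F(G)\big],\qquad F=-2\cosh(qh)+2A\,\frac{\sinh(qh)}q .$$
The function $F$ is entire in $q^2$, hence in $G$, and $|F|\le2(1+A|h|)e^{|qh|}$. For fixed $(\xi,\omega_0)$, shifting the contour of the Gaussian integral gives
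$$\mathbb E[e^{iG\epsilon}F(G)]=e^{-Bn\epsilon^2}\,\mathbb E[F(G+2iBn\epsilon)] .$$
By (10) and the bound $\mathbb Ee^{|hG|/n}\le2e^{Bh^2/n}\le3$, it follows that
$$|u-\tilde u|\le\ell^C\exp(-Bn\epsilon^2+2n|h|).$$
Since $h<0$, (8) gives $|h|\le v\epsilon^2$ and $n\epsilon^2\ge1/v$. The exponent is therefore at most $-(B-2v)/v=2-\ell^2$.

So $u-\tilde u$ is negligible at all points, and $\int u\,d\nu$ is negligible. This contradicts Step 3. ∎

### B.3 Proof of Proposition 5.2

We first show that groups of points with separated variances can be treated one at a time.

**Lemma B.3.** *Suppose that $\mathrm{TV}\le e^{-\ell^{21}}$. Let $\mathcal I$ be an interval whose endpoints are at distance at least $g/2$ from all the $\epsilon^j$ and $\tau_k$. Then, for $\xi\in\mathbb R^d$ with $|\xi|\le\ell^3$,*
$$\Big|\int_{\epsilon\in\mathcal I}e^{i\xi\cdot m-\epsilon|\xi|^2/2}\,d\nu\Big|\le e^{-\ell^9}.$$

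*Proof.* Let $\chi=\mathbf 1_{\mathcal I}\star k_s$ with $s=\ell^{-16}$. This is an entire function of one variable, and $|\chi(z)|\le e^{(\operatorname{Im}z)^2/(2s)}$. Define
$$X(x,\epsilon)=\sum_{p\ge0}\frac{(2x^2)^p}{(2p)!}\,\chi^{(p)}(\epsilon),\qquad u(m,\epsilon)=e^{i\xi\cdot m-\epsilon|\xi|^2/2}\,X(m_1+i\xi_1\epsilon,\ \epsilon).$$
Termwise differentiation gives $\partial_\epsilon X=\frac12\partial_x^2X$, and it follows that $u$ is caloric.

Cauchy's estimate on unit discs, together with $p!/(2p)!\le1/p!$, shows that $u$ is entire and that $|u|\le e^{\ell^{19}}$ on $\mathcal D$. By Lemma B.2, $|\int u\,d\nu|\le e^{-\ell^{19}}$.

Now let $\epsilon$ be the variance of a point, and let $z\in\mathbb C$ satisfy $|z-\epsilon|\le g/8$. Then
$$|\chi(z)-\mathbf 1_{\mathcal I}(\epsilon)|\le\int_{|y-\epsilon|\ge g/2}|k_s(z-y)|\,dy\le2e^{-g^2/(16s)}=2e^{-\ell^{10}/16}.$$
Cauchy's estimate on this disc gives
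$$|X(x,\epsilon)-\mathbf 1_{\mathcal I}(\epsilon)|\le2\exp(-\ell^{10}/16+16|x|^2/g).$$
At the points, $x=m_1+i\xi_1\epsilon$ satisfies $|x|\le C\ell^3$, so $|x|^2/g\le C\ell^9$. The lemma follows. ∎

*Proof of Proposition 5.2.* Let $\tau$ be one of the $\tau_k$. The interval $\mathcal I=[\tau-2g,\tau+2g]$ satisfies the assumption of Lemma B.3. Consider the signed density
$$f=\int_{\epsilon\in\mathcal I}\mathcal N\big(m,(\epsilon-\tau+2g)I\big)\,d\nu(m,\epsilon).$$
All the Gaussians in it have variances in $[g,3g]$. Its Fourier transform is bounded by $e^{C\ell^6-\ell^9}$ for $|\xi|\le\ell^3$, and by $2e^{-g|\xi|^2/2}$ everywhere. By Fourier inversion, $\sup|f|$ is negligible.

Take a component with $\epsilon^j\in\mathcal I$. Its own contribution to $f(m^j)$ is at least $1/N$. A mode at distance more than $\ell^{-1/2}$ from $m^j$ contributes at most $\ell^Ce^{-\ell^2/4}$ in absolute value. Hence $m^j$ is within $\ell^{-1/2}$ of some $a_k$ with $\tau_k=\tau$.

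These $a_k$ are distinct. Let $N_k$ be the number of components attached to $a_k$ in this way. Integrating $f$ over a small fixed ball around $a_k$ shows that $N_k/N-w_k$ is negligible. Since $\tau$ was arbitrary, $\eta_N$ is negligible. ∎

## C Proof of Proposition 3.2

**(i)** The families are nested, so only the last inequality needs proof. Fix $\epsilon>0$ below all eigenvalues of the $\Sigma_k$. Draw $m^1,\dots,m^N$ independently from $\sum_kw_k\mathcal N(a_k,\Sigma_k-\epsilon I)$, and let $\mu=\frac1N\sum_j\mathcal N(m^j,\epsilon I)$. Then $\mathbb E\mu=\pi$, and
$$\mathbb E\,\mathrm{KL}(\mu|\pi)\le\mathbb E\int\frac{(\mu-\pi)^2}\pi\le\frac1N\int\frac{\mathbb E\,k_\epsilon(x-m^1)^2}{\pi(x)}\,dx\le\frac1N\sum_k\frac{\det\Sigma_k}{\epsilon^d}.$$
The last step uses $\pi\ge w_k\mathcal N(a_k,\Sigma_k)$ in the $k$-th term and a Gaussian integral.

**(ii)** We may assume that $\mathrm{TV}\le N^{-2}$, so Lemma B.1 applies. Suppose that $\Sigma_1$ does not have the allowed form.

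There are $x,y\in\mathbb R^d$ with $x^\top Sx=y^\top Sy$ for every allowed $S$, and $x^\top\Sigma_1x>y^\top\Sigma_1y$. In the isotropic case, take unit eigenvectors for the extreme eigenvalues of $\Sigma_1$. In the diagonal case, take the vectors $e_i\pm e_j$ in a suitable order, where $i\ne j$ and $(\Sigma_1)_{ij}\ne0$.

For $\zeta=x+iy$ we have $\operatorname{Re}\zeta^\top S\zeta=x^\top Sx-y^\top Sy$. Fix a generic $\zeta\in\mathbb C^d$ close to $x+iy$, depending only on $\pi$, with the following three properties.

- The pairs $(\operatorname{Re}\zeta^\top\Sigma_k\zeta,\ \operatorname{Re}\zeta^\top a_k)$ are distinct.
- The number $c_1=\max_k\operatorname{Re}\zeta^\top\Sigma_k\zeta$ is positive.
- $\operatorname{Re}\zeta^\top S\zeta\le c_1/2$ for every allowed $S$ obeying the bound of Lemma B.1.

For large real $z$, the lexicographically largest pair dominates the Laplace transform of $\pi$. Therefore
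$$\Big|\int e^{z\zeta^\top x}d\pi(x)\Big|\ge e^{c_1z^2/2-Cz},\qquad\Big|\int e^{z\zeta^\top x}d\mu(x)\Big|\le e^{c_1z^2/4+Cz\sqrt\ell}.$$
Take $z=C'\sqrt\ell$ with $C'$ a large constant. The two integrals then differ by at least one, and (7) gives $1\le N^C\,\mathrm{TV}$.

**(iii)** By (ii), we may assume that all the modes are isotropic. Suppose that a mixture with shared variance $\epsilon$ satisfies $\mathrm{TV}\le e^{-\ell^{21}}$.

If $\epsilon$ is within $g$ of some $\tau_k$, then Proposition 5.2 contradicts $\eta_N\ge N^{-\alpha}$. Otherwise, Lemma B.3 with $\mathcal I=[\epsilon-g/2,\epsilon+g/2]$ and $\xi=0$ gives $1\le e^{-\ell^9}$, which is false. Hence $D_N^{\rm sh}\ge2e^{-2\ell^{21}}\ge e^{-\ell^{22}}$. ∎
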